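\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ox}{\otimes}
\newcommand{\vox}{\mathbin{\overline{\otimes}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\rand}{\mathrm{rand}}
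\newcommand{\comp}{\mathrm{comp}}

\begin{document}

\title{Fully Quantum Arbitrarily Varying Channels with Infinite-Dimensional Sender, Receiver and Jammer: Capacities, Dichotomy and Key Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Deppe, N\"otzel and Winter found the random coding capacities of a channel with a quantum jammer, and proved a capacity dichotomy, when all systems are finite dimensional. We prove their theorem for every channel between separable Hilbert spaces. The sender may be subject to a mean energy constraint; the jammer is unconstrained. The classical and quantum random coding capacities equal the capacities against i.i.d.\ jamming, and are given by the regularised worst-case Holevo and coherent information. Deterministic codes attain them unless the deterministic classical capacity is zero. At any rate below the random coding capacity, a uniform key with $K$ values gives error $O(1/K)$, for $K$ up to some exponential in the block length. This order is optimal at rates above the deterministic capacity. The main step shows that finitely many decoders of finite tensor rank suffice against all i.i.d.\ attacks. By contrast, compressing each channel output to a finite dimension, however large, can lose a fixed amount of capacity.
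\end{abstract}

\section{Fully quantum AVC without dimension bounds}

A \emph{quantum arbitrarily varying channel} (QAVC) links a sender Alice and a jammer Jamie to a receiver Bob. It is a completely positive trace preserving (cptp) map $\cN$ from the trace class operators on $A\ox J$ to those on $B$. In this paper $A$, $B$ and $J$ are arbitrary separable Hilbert spaces. We write $\cS(\cdot)$ for density operators, $\cB(\cdot)$ for bounded operators, and $A^\ell$ for $A^{\ox\ell}$. On a block of $\ell$ letters Jamie may supply any $\zeta\in\cS(J^\ell)$, which leaves Alice and Bob with the channel $\cN^{\ox\ell}_\zeta(\rho)=\cN^{\ox\ell}(\rho\ox\zeta)$.

For finite-dimensional $A$, $B$ and $J$, Boche, Deppe, N\"otzel and Winter \cite{BDNW} showed that the random coding capacities are those of the compound channel $\{\cN_\sigma\}_{\sigma\in\cS(J)}$; the quantum case goes back to \cite{KMWY}. They also showed that $O(\log\ell)$ shared bits suffice, and so extended the dichotomy of \cite{Ahl,ABBN}. Cao, Yao and Berta \cite{CYB} used a minimax argument and finite-dimensional approximations to allow arbitrary $J$, with $A$ and $B$ still finite dimensional, for the entanglement-assisted capacity and for the random coding capacity of classical-quantum channels. Seitz and N\"otzel \cite{SN} treated classical communication over the bosonic beam splitter with an energy-limited jammer, using its symmetry. Classical channels with general alphabets were studied by Csisz\'ar \cite{Csi}. The case in which both $B$ and $J$ are infinite dimensional needs other tools. A de Finetti reduction then has no finite-dimensional system to act on, and the channels $\cN_\sigma$ need not have the finite nets on which the compound coding theorems \cite{BB,BBN} rest.

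We treat classical and quantum transmission together, writing $X=C$ or $X=Q$. A \emph{deterministic code} of length $\ell$ and size $M$ consists of cptp maps $\cE$ from $\CC^M$ to $A^\ell$ and $\cD$ from $B^\ell$ to $\CC^M$. As in \cite{BDNW}, the encoder may thus use private randomness. The rate is $\frac1\ell\log M$, with logarithms to base $2$, and the error against $\zeta$ is
\begin{equation}\label{eq:err}
 \tr W\,(\id\ox\cD\circ\cN^{\ox\ell}_\zeta\circ\cE)(\Phi_M).
\end{equation}
Here $\Phi_M$ is the standard maximally entangled state, and
\[
 W=\begin{cases}\one-\sum_m\ketbra{mm}{mm}&\text{if }X=C,\\ \one-\Phi_M&\text{if }X=Q.\end{cases}
\]
So (\ref{eq:err}) is the average error probability or the entanglement infidelity. A quantum code is also a classical code with no larger error. As noted in \cite{BDNW}, the error equals $\tr\zeta E$ for an \emph{error observable} $0\le E\le\one$ on $J^\ell$.

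A \emph{random code} is a measurable family $(\cE_\lambda,\cD_\lambda)$ indexed by a random \emph{key} $\lambda$, which is known to Alice and Bob but not to Jamie. Its error is averaged over $\lambda$. When no $\zeta$ is named, the error means the supremum over $\zeta$.

Fix a self-adjoint $H\ge0$ on $A$, possibly unbounded, and a real number $\Gamma>\inf\operatorname{spec}H$. The \emph{cost} of a state $\rho$ on $A^\ell$ is $\frac1\ell\sum_i\tr\rho^{A_i}H$. The cost of a code is that of $\EE_\lambda\cE_\lambda(\one/M)$. Taking $H=0$ gives the unconstrained model of \cite{BDNW}. We fix a pure state on $A$ of cost less than $\Gamma$, and call it the \emph{idle letter}.

The capacities $X_\dt$ and $X_\rand$ are the suprema of the rates attained by sequences of deterministic and random codes with length tending to infinity, cost at most $\Gamma$ and error tending to zero. The compound capacity $X_\comp$ is defined like $X_\dt$, with Jamie restricted to states $\sigma^{\ox\ell}$.

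An \emph{input} on $k$ letters is a state $\psi$ on $R\ox A^k$ with $|R|<\infty$. For $X=C$ it must have the form $\sum_xp_x\ketbra xx\ox\rho_x$. Put
\[
 I(\psi,\sigma)=\begin{cases}S(R)-S(R|B^k)&\text{if }X=C,\\-S(R|B^k)&\text{if }X=Q,\end{cases}
\]
evaluated on $\omega=(\id\ox\cN_\sigma^{\ox k})(\psi)$, where $S(R|B^k)=-D(\omega\|\one_R\ox\omega^{B^k})$. These are the Holevo and the coherent information. Define
\begin{equation}\label{eq:formula}
 X^\infty=\sup_k\frac1k\ \sup_{\psi:\,\mathrm{cost}\le\Gamma}\ \inf_{\sigma\in\cS(J)}I(\psi,\sigma)\in[0,\infty].
\end{equation}
The supremum over $k$ is a limit by superadditivity, and for $X=Q$ pure inputs suffice by Lemma~\ref{lem:simple}. In finite dimension with $H=0$, (\ref{eq:formula}) is therefore the formula of \cite{BDNW}.

Our main result, Theorem~\ref{thm:main}, is that every QAVC satisfies
\[
 X_\rand=X_\comp=X^\infty,
\]
and that $X_\dt$ has the same value if $C_\dt>0$. Theorem~\ref{thm:key} determines the key size needed for a given error, up to a constant factor, at rates strictly between $X_\dt$ and $X^\infty$.

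\section{Random coding capacities: \protect\\ from an informed receiver to an entangled jammer}

We first build encoders that work against $\sigma^{\ox k}$ when Bob is told $\sigma$. We then simplify his decoders so much that he can choose one by estimation, and that entanglement no longer helps Jamie.

To \emph{truncate} an output is to apply $\omega\mapsto P\omega P+\tr[(\one-P)\omega]\,\omega_0$, with a finite rank projection $P$ and a fixed pure state $\omega_0$. By monotonicity and lower semicontinuity of the relative entropy, $S(R|B)$ is the limit of its truncated values as $P\uparrow\one$. Hence it is additive and concave, and it is uniformly continuous with a modulus depending only on $|R|$ \cite{Win}. For fixed $R$, the functions $I(\cdot,\sigma)$ are thus bounded and uniformly continuous in trace norm, uniformly in $\sigma$.

Call an input \emph{simple} if it is supported on $R\ox A_0^k$ for a finite-dimensional $A_0\subset\operatorname{dom}H^{1/2}$ and, for $X=Q$, is pure with equal Schmidt coefficients.

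\begin{lemma}\label{lem:simple}
Let $\psi_\lambda$ be a random input on $R\ox A^k$ with mean cost at most $\Gamma$, and let $\inf_\sigma\EE_\lambda I(\psi_\lambda,\sigma)>kr>0$. Then there is a simple input $\psi$ on some number $k_0$ of letters, with cost less than $\Gamma$ and $\inf_\sigma I(\psi,\sigma)>k_0r$.
\end{lemma}

\begin{proof}
In each of the following steps, the loss of mean information per letter (uniformly in $\sigma$) and the increase of mean cost can be made as small as we like.

Cut the separable space of inputs into countably many Borel sets of small diameter. Replace the inputs in each set by one whose cost is at most the conditional mean. Then condition on finitely many sets of total probability close to $1$.

In each remaining state (for $X=C$, in each $\rho_x$) keep finitely many eigenvectors. Project them with $P^{\ox k}$, where $P$ is the spectral projection of $H$ for a large bounded interval. Before normalisation this does not raise the cost. As $H$ is bounded on the range of $P$, we may next replace $P$ by a large finite rank projection below it, and normalise. For $X=Q$, split the inputs into their pure components; by convexity this does not lower the mean information.

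Round the probabilities of the finitely many inputs $\psi_j$ to fractions $n_j/\sum_in_i$, and take $\psi=\bigotimes_j\psi_j^{\ox n_j}$.

For $X=Q$, measuring the type of $R^n$ in the Schmidt basis splits $\psi^{\ox n}$ into at most $(n+1)^{|R|}$ simple inputs $\psi_t$, with the same mean cost. After truncation, the coherent information of a pure input is the output entropy minus the environment entropy. Mixing raises an entropy by an amount between $0$ and the logarithm of the number of terms, so
\[
 \EE_tI(\psi_t,\sigma)\ge nI(\psi,\sigma)-|R|\log(n+1).
\]
Take $n$ large, and round and tensor once more. Finally, append a small fraction of idle letters to bring the cost below $\Gamma$.
\end{proof}

This already gives the converse. Suppose a random code of cost at most $\Gamma$ has error at most $\epsilon$ against every $\sigma^{\ox\ell}$. Let $\psi_\lambda$ be its uniform ensemble of code states, or $(\id\ox\cE_\lambda)(\Phi_M)$. Data processing and Fano's inequality (for $X=Q$, after twirling to an isotropic state) give $\EE_\lambda I(\psi_\lambda,\sigma)\ge(1-2\epsilon)\log M-1$ for all $\sigma$. By Lemma~\ref{lem:simple} the right side is at most $\ell X^\infty$. Hence
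\begin{equation}\label{eq:converse}
 X_\dt\le X_\rand\le X^\infty,\qquad X_\comp\le X^\infty.
\end{equation}

\begin{lemma}\label{lem:informed}
Let $0<r<X^\infty$ and $\epsilon>0$. There are a finite-dimensional $A_0\subset\operatorname{dom}H^{1/2}$ and, for arbitrarily large $k$, a finite family of encoders $\cE_\lambda$ into $A_0^k$ of size $M=2^{\lceil kr\rceil}$ with these properties. For uniform $\lambda$ the cost is less than $\Gamma$. For every $\sigma\in\cS(J)$ there are decoders, depending on $\lambda$ and $\sigma$, with mean error at most $\epsilon$ against $\sigma^{\ox k}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:simple} gives a simple $\psi$ of cost less than $\Gamma$, and $\gamma>0$, with $I(\psi,\sigma)\ge k_0r+2\gamma$ for all $\sigma$. Let $k=nk_0$. Knowing $\sigma$, Bob truncates each block of $k_0$ outputs to a finite-dimensional $B_0$, keeping information $I\ge k_0r+\gamma$. Let $\omega$ be the resulting state on $RB_0$. We check that the usual random codes have errors tending to zero independently of $\sigma$ and $|B_0|$.

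For $X=C$, draw the code words i.i.d.\ from $p^{\ox n}$, and put $\theta=\omega^R\ox\omega^{B_0}$. For $0\le s\le1$ the mean error is at most $4M^s(\tr\omega^{1-s}\theta^s)^n$ \cite{Hay}. Following \cite{NS}, take eigenpairs $(\omega_i,e_i)$ and $(\theta_j,f_j)$, and let $Z=\ln(\omega_i/\theta_j)$ with probability $\omega_i|\langle e_i|f_j\rangle|^2$. Then $\EE Z=I\ln2$ and $\EE e^{-Z}\le1$. Also $\EE e^Z=\tr\omega^2\theta^{-1}\le|R|$, because each diagonal block of $\omega$ is at most $\omega^{B_0}$. For $s\le\frac12$, Taylor's formula gives
\[
 \tr\omega^{1-s}\theta^s=\EE e^{-sZ}\le1-sI\ln2+O(s^2|R|),
\]
with an absolute constant. A small fixed $s$ gives the claim.

For $X=Q$, encode into a Haar random $M$-dimensional subspace of the support of $(\psi^{A^{k_0}})^{\ox n}$. Let $E_0$ purify $\omega$. By the decoupling theorem \cite[Thm.~3.1]{DBWR} and Uhlmann's theorem, the mean error of the best decoder is at most
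\[
 \sqrt M\,2^{-\frac12H_{\min}^\eta(R^n|E_0^n)}+12\eta
\]
for any $\eta>0$. The asymptotic equipartition property \cite[Thm.~9]{TCR} gives $H_{\min}^\eta(R^n|E_0^n)\ge nS(R|E_0)-c\sqrt n$ for $n\ge n_0$, where $c$ and $n_0$ depend only on $\eta$ and $|R|$. Since $S(R|E_0)=I$, the claim follows.

In both cases the mean cost is that of $\psi$. The encoders into $A_0^k$ form a compact set, on which the cost and the best error are Lipschitz, uniformly in $\sigma$. Passing to a fine net and to rational probabilities gives a uniform distribution on a finite family, with repetitions allowed.
\end{proof}

We now simplify the decoders. In the Heisenberg picture a decoder is a unital completely positive (ucp) map $\Delta=\cD^*:\cB(\CC^M)\to\cB(B^k)$. An operator on a tensor power has \emph{finite tensor rank} if it is a finite sum of products $O_1\ox\cdots\ox O_k$ of bounded operators. The factors $O_i$ may have infinite rank. A decoder has finite tensor rank if all $\Delta(\ketbra ij)$ do.

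We need a slice map construction of the kind used by Tomiyama \cite{Tom}. The symbol $\vox$ denotes the tensor product of von Neumann algebras.

\begin{lemma}\label{lem:slice}
Let $\pi$ be a unital representation of $\cB(B)$, not necessarily normal, and let $\fM=\pi(\cB(B))''$. For every von Neumann algebra $\fR\subset\cB(F)$ there is a ucp map $\Theta:\cB(B)\vox\fR\to\fM\vox\fR$ such that, for all normal functionals $\xi$ on $\cB(F)$,
\begin{equation}\label{eq:slice}
 (\id\ox\xi)(\Theta(Y))=\pi\bigl((\id\ox\xi)(Y)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=[Y_{ij}]$ in an orthonormal basis of $F$, and set $\Theta(Y)=[\pi(Y_{ij})]$. On finite corners this is a unital $*$-homomorphism. So $\Theta(Y)$ is bounded by $\|Y\|$, and $\Theta$ is ucp. Identity (\ref{eq:slice}) holds for matrix entries, and these span a norm dense set of normal functionals.

The entries of $\Theta(Y)$ lie in $\fM$, so it commutes with $\fM'\ox\one$. For $T\in\fR'$, apply (\ref{eq:slice}) to the functional $\xi([\,\cdot\,,T])$:
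\[
 (\id\ox\xi)([\Theta(Y),\one\ox T])=\pi\bigl((\id\ox\xi)([Y,\one\ox T])\bigr)=0.
\]
Hence $\Theta(Y)\in(\fM'\vox\fR')'$. This algebra equals $\fM\vox\fR$ by the commutation theorem \cite[Thm.~IV.5.9]{Tak}.
\end{proof}

The next statement is the main step. Minimax over codes and jammer states was used in \cite{CYB}. It does not apply directly to $\sigma^{\ox k}$, which is not affine in $\sigma$, so we use it one letter at a time.

\begin{proposition}\label{prop:finite}
Let $(\cE_\lambda)$ be a finite family of encoders into $A_0^k$, with $|A_0|<\infty$ and $\lambda$ uniform. Suppose that for every $\sigma\in\cS(J)$ some family of decoders $(\Delta_\lambda)$ has mean error at most $\epsilon$ against $\sigma^{\ox k}$. Then for every $\delta>0$ there is a finite list of families of decoders, all of finite tensor rank, such that for every $\sigma$ one family on the list has mean error less than $\epsilon+\delta$ against $\sigma^{\ox k}$.
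\end{proposition}

\begin{proof}
Restrict $\cN$ to $A_0\ox J$. Let $\Sigma$ be the set of all positive unital functionals on $\cB(J)$. It is weak* compact, and $\cS(J)$ is weak* dense in it. Each $\phi\in\Sigma$ defines a ucp map
\[
 \Psi_\phi=(\id\ox\phi)\circ\cN^*:\cB(B)\to\cB(A_0),
\]
and $\Psi_\phi(O)$ is continuous in $\phi$ for each $O$. For a ucp map $\Omega:\cB(\CC^M)\to\cB(A_0^k)$ put
\[
 f_\lambda(\Omega)=\tr\bigl[(\id\ox\cE_\lambda)(\Phi_M)\,(\id\ox\Omega)(W)\bigr]\in[0,1].
\]
The error of $(\cE_\lambda,\Delta)$ against $\sigma_1\ox\cdots\ox\sigma_k$ is $f_\lambda((\bigotimes_i\Psi_{\sigma_i})\circ\Delta)$. For decoders of finite tensor rank,
\begin{equation}\label{eq:poly}
 \phi\longmapsto\EE_\lambda f_\lambda(\Psi_\phi^{\ox k}\circ\Delta_\lambda)
\end{equation}
is a polynomial in finitely many values of $\phi$, hence continuous on $\Sigma$. By compactness it suffices to find, for each fixed $\phi\in\Sigma$, such decoders making (\ref{eq:poly}) less than $\epsilon+\delta$.

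Take a Stinespring representation $\Psi_\phi=V^\dagger\pi(\cdot)V$. Let $\fM=\pi(\cB(B))''$ and $\widehat\Psi=V^\dagger(\cdot)V$, a normal ucp map on $\fM$. Choose $N\ge k$ with $\epsilon':=\epsilon+k^2/N<\epsilon+\delta$.

\emph{Step 1: decoders with values in $\fM^{\vox k}$.}
Consider $N$ sites. At stage $j\in\{0,\ldots,N\}$, a site $i\le j$ carries the algebra $\fM$ and the map $\Psi_i=\widehat\Psi$. A site $i>j$ carries $\cB(B)$ and $\Psi_i=\Psi_{\sigma_i}$, for some $\sigma_i\in\cS(J)$. All these maps are normal.

A \emph{scheme} assigns to each $\lambda$ and each tuple $\mathbf i=(i_1,\ldots,i_k)$ of distinct sites a ucp map $\Delta_{\lambda,\mathbf i}$ from $\cB(\CC^M)$ into the von Neumann tensor product of the algebras of these sites. Its error, with $\mathbf i$ uniform, is
\[
 \EE_{\lambda,\mathbf i}\,f_\lambda\bigl((\Psi_{i_1}\ox\cdots\ox\Psi_{i_k})\circ\Delta_{\lambda,\mathbf i}\bigr).
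\]
We claim that at every stage $j$, and for all $\sigma_{j+1},\ldots,\sigma_N$, some scheme has error at most $\epsilon'$.

At stage $0$, use for every $\mathbf i$ the decoders belonging to $\bar\sigma=\frac1N\sum_i\sigma_i$. Averaging over all $N^k$ tuples would give their error against $\bar\sigma^{\ox k}$. Excluding tuples with a repetition changes the average by at most $k^2/N$, as in the classical finite de Finetti theorem \cite{DF}.

Assume the claim at stage $j-1$, and fix $\sigma_{j+1},\ldots,\sigma_N$. The schemes form a weak* compact convex set, on which the error is affine and continuous. Since no tuple contains $j$ twice, the error is also affine and trace norm continuous in $\sigma_j$. Sion's minimax theorem \cite{Sion} needs compactness on one side only. It yields a single scheme with error at most $\epsilon'$ for \emph{all} $\sigma_j\in\cS(J)$.

For a tuple containing $j$, let $\fR$ be the tensor product of the other $k-1$ algebras, and $\Xi$ the tensor product of their maps. Compose $\Delta_{\lambda,\mathbf i}$ with the map $\Theta$ of Lemma~\ref{lem:slice}, acting at site $j$. Leave the other tuples alone. This gives a scheme of stage $j$. The finitely many matrix entries of $\Xi$ are normal functionals, so (\ref{eq:slice}) implies
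\[
 (\widehat\Psi\ox\Xi)(\Theta(Y))=\lim_{\sigma_j\to\phi}(\Psi_{\sigma_j}\ox\Xi)(Y)
\]
along any net in $\cS(J)$ converging to $\phi$. The new error is thus a limit of errors at most $\epsilon'$, which proves the claim.

At stage $N$, choose the best tuple. It gives ucp maps $\widehat\Delta_\lambda$ into $\fM^{\vox k}$ with $\EE_\lambda f_\lambda(\widehat\Psi^{\ox k}\circ\widehat\Delta_\lambda)\le\epsilon'$.

\emph{Step 2: finite tensor rank.}
Let $\fB$ be the norm closure of the operators of finite tensor rank on $B^k$, that is, the minimal C*-tensor power of $\cB(B)$. Then $\pi^{\ox k}$ is a representation of $\fB$ whose image is strongly dense in $\fM^{\vox k}$.

Fix $\lambda$. The square root of the Choi matrix gives operators $\widehat Y_{hi}\in\fM^{\vox k}$ with
\[
 \widehat\Delta_\lambda(\ketbra ij)=\sum_{h=1}^M\widehat Y_{hi}^\dagger\widehat Y_{hj},\qquad\sum_{h,i}\widehat Y_{hi}^\dagger\widehat Y_{hi}=\one.
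\]
The column formed by all $M^2$ of them is a contraction. By Kaplansky's density theorem \cite[Thm.~II.4.8]{Tak}, applied to square matrices, it is a strong limit of columns over $\pi^{\ox k}(\fB)$ of norm less than $1$. A $*$-homomorphism maps the open unit ball onto the open unit ball of its image. So these columns lift to columns $(Y_{hi})$ over $\fB$ of norm less than $1$. After norm perturbations tending to zero, the $Y_{hi}$ have finite tensor rank. Define
\[
 \Delta_\lambda(\ketbra ij)=\sum_hY_{hi}^\dagger Y_{hj}+\delta_{i1}\delta_{j1}\Bigl(\one-\sum_{h,i'}Y_{hi'}^\dagger Y_{hi'}\Bigr).
\]
This is a ucp map of finite tensor rank, and $\pi^{\ox k}\circ\Delta_\lambda$ converges pointwise to $\widehat\Delta_\lambda$ in the weak operator topology. Compressing with $V^{\ox k}$ gives $\Psi_\phi^{\ox k}\circ\Delta_\lambda\to\widehat\Psi^{\ox k}\circ\widehat\Delta_\lambda$. So (\ref{eq:poly}) can be made less than $\epsilon+\delta$.
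\end{proof}

Finite tensor rank is useful because a de Finetti theorem holds for such observables in every dimension. The following form is familiar from mean field theory \cite{RW}.

\begin{lemma}\label{lem:stormer}
Let $E$ be a self-adjoint operator of finite tensor rank on $J^t$, and let $\zeta_N\in\cS(J^N)$ be permutation invariant. Then
\[
 \limsup_{N\to\infty}\tr\zeta_N(E\ox\one)\le\sup_{\sigma\in\cS(J)}\tr\sigma^{\ox t}E.
\]
\end{lemma}

\begin{proof}
Extend the $\zeta_N$ to states on the infinite minimal C*-tensor power of $\cB(J)$. Along a subsequence attaining the upper limit, take a weak* cluster point. It is invariant under all finite permutations. By St{\o}rmer's theorem \cite{Sto}, the extreme points of the compact convex set of such states are the powers $\phi^{\ox\infty}$, $\phi\in\Sigma$. The upper limit is therefore at most $\sup_\phi\phi^{\ox t}(E)$. Finally, $\phi^{\ox t}(E)$ is continuous in $\phi$, and $\cS(J)$ is dense in $\Sigma$.
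\end{proof}

A code of size $M^b$ can be regarded as carrying $b$ \emph{symbols} $\CC^M$. To define the error of one symbol, feed the code with $\Phi_M^{\ox b}$ and apply the test $W$ to that symbol alone.

\begin{proposition}\label{prop:symbols}
Let $0<r<X^\infty$ and $0<\epsilon<1$. There is a random code of some length $N$, with a finite uniform key and cost less than $\Gamma$, which carries $b$ symbols of size $2^a$, where $a\ge1/\epsilon$ and $ab\ge(1-\epsilon)Nr$. Each symbol has error at most $\epsilon$ against every $\zeta\in\cS(J^N)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:informed}, with $a=\lceil kr\rceil\ge1/\epsilon$, and then Proposition~\ref{prop:finite}. We obtain encoders and a finite list of families of decoders whose errors $e_j(\sigma)$ satisfy $\min_je_j(\sigma)\le\epsilon/3$ for all $\sigma$.

Choose finitely many operators $0\le O\le\one$ on $B$ whose span contains all tensor factors of these decoders. Choose finitely many states $\alpha$ spanning $\cB(A_0)$. Each $e_j(\sigma)$ is a fixed real polynomial in the numbers $\tr\cN_\sigma(\alpha)O$.

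The code begins with $n$ pilot letters, shared equally among the pairs $(\alpha,O)$. On each of them Alice sends $\alpha$ and Bob measures $\{O,\one-O\}$. Bob evaluates the polynomials at the observed frequencies and selects a minimiser $\hat\jmath$. By Chebyshev's inequality and uniform continuity on the unit cube, some fixed $n$ ensures $\EE\,e_{\hat\jmath}(\sigma)\le2\epsilon/3$ against every i.i.d.\ attack $\sigma$. Then follow $b=\lfloor(N-n)/k\rfloor$ blocks, each encoded with $\cE_\lambda$ and decoded with family $\hat\jmath$. Any remaining letters are idle.

The error observable $E$ of one symbol acts on the $n+k$ jammer systems of the pilots and of its own block. It is the same operator for all symbols and all $N$. It has finite tensor rank: Bob's operations on these letters do, $\cN^*$ acts letter by letter, and Alice's input lives on a finite-dimensional space. Moreover $\tr\sigma^{\ox(n+k)}E\le2\epsilon/3$ for all $\sigma$.

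As in \cite{BDNW}, let Alice apply a shared random permutation to the $N$ letters, and let Bob undo it. This replaces $\zeta$ by its symmetrisation. By Lemma~\ref{lem:stormer}, each symbol has worst-case error at most $\epsilon$ once $N$ is large. The pilots have bounded cost and form a vanishing fraction of the letters, so the bounds on cost and on $ab$ also hold for large $N$.
\end{proof}

An outer code now removes the symbol errors. Concatenation is used for a related robustness problem in \cite{YBD}.

\begin{proposition}\label{prop:exp}
For $0<r<X^\infty$ there is $\Gamma'<\Gamma$ with the following property. For every $\kappa>0$ there is $c>0$ such that, for all large $\ell$, some random code of length $\ell$ has rate at least $r$, cost at most $\Gamma'$, error at most $2^{-c\ell}$, and a uniform key with at most $2^{\kappa\ell}$ values.
\end{proposition}

\begin{proof}
Choose $r'\in(r,X^\infty)$ and small $\tau=4\epsilon>0$ with $(1-\epsilon)(1-4\tau-2\epsilon)r'>r$. Take the code of Proposition~\ref{prop:symbols} for $r'$ and $\epsilon$. Use it $m$ times with independent keys, carrying $n=mb$ symbols.

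Test every symbol, and let $Z_i\in[0,1]$ be the fraction of failed tests in the $i$th use. The mean of $e^{Z_i}$ is given by an observable $G\ge0$ on $J^N$. Since $e^z\le1+2z$ on $[0,1]$, we have $\|G\|\le1+2\epsilon$. So for every $\zeta$,
\begin{equation}\label{eq:moment}
 \EE\,e^{\sum_iZ_i}=\tr\zeta G^{\ox m}\le e^{2\epsilon m}.
\end{equation}
More than $\tau n$ tests fail with probability at most $e^{-\tau m/2}$.

For $X=Q$, let Alice apply a shared uniform Pauli operator to the $an$ qubits before encoding, and let Bob undo it after decoding. The averaged channel is a Pauli channel, whose probabilities are the Bell diagonal entries of the original Choi state. Hence the number of symbols it disturbs has the law of the number of failed tests. For $X=C$, adding and subtracting a shared uniform bit string gives additive noise with the same property. In both cases the averaged input to the inner codes is maximally mixed, so the cost is that of Proposition~\ref{prop:symbols}.

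At most $2^{n+4\tau an}$ error patterns affect at most $2\tau n$ symbols. A nontrivial pattern has zero syndrome in a random stabiliser code, or binary linear code, with $g$ checks with probability at most $2^{-g}$. Hence some code with $g=\lceil n+4\tau an\rceil$ corrects $\tau n$ symbol errors; this is the Gilbert--Varshamov argument \cite{CRSS}. It encodes at least $an(1-4\tau-2\epsilon)$ qubits or bits. The concatenated code has error at most $e^{-\tau m/2}$, uses $O(m)$ bits of key, and has rate exceeding $r$ by a fixed margin.

Finally, use this code $t$ times with the \emph{same} key, where $m=\lfloor\ell/(tN)\rfloor$, and fill up with idle letters. By the union bound the error is at most $te^{-\tau m/2}$. For a large fixed $t$ the key rate is below $\kappa$.
\end{proof}

Together with (\ref{eq:converse}), this proves the random coding theorem.

\begin{corollary}\label{cor:rand}
Every QAVC on separable Hilbert spaces satisfies $C_\rand=C^\infty$ and $Q_\rand=Q^\infty$. \qed
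\end{corollary}

\section{Capacity dichotomy: \protect\\ keys of optimal size}

In \cite{BDNW} the key is shortened by a matrix tail bound, which leaves $O(\delta^{-2}\ell\ln|J|)$ key values at an extra error $\delta$. For a classical jammer choosing from a finite set $\mathbf S$ of finite-dimensional channels, Boche and N\"otzel \cite{BN} showed that $O(\epsilon^{-1}\log|\mathbf S|)$ values suffice for error $\epsilon$. They also noted that order $\epsilon^{-1}$ is necessary for symmetrisable channels. Both upper bounds diverge as the jammer's system grows.

We reach order $\epsilon^{-1}$ without reference to the size of $J$. The idea is that a single measurement on Jamie's state can sample the errors belonging to all keys at once.

A \emph{bit code} is a classical code with two messages $x\in\{0,1\}$ and a uniform key $u\in[q]$, all of whose $2q$ code states have finite cost. Let $E_{u,x}$ be the error observable for key $u$ and message $x$. Call the code \emph{$\epsilon$-good} if $\frac1q\sum_uE_{u,x}\le\epsilon\one$ for both $x$.

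A classical code with $M\ge2$, a finite uniform key, finite cost and error $\epsilon$ yields a $3\epsilon$-good bit code with the same key. Indeed, split the messages into two nearly equal parts, and send a random message from part $x$. If $X^\infty>0$, Proposition~\ref{prop:exp} thus provides $\epsilon$-good bit codes for every $\epsilon>0$.

We also fix binary outer codes of length $m$, distance at least $m/4$ and size at least $2^{m/6}$. They exist by the Gilbert--Varshamov bound, and they fail only if at least $m/8$ bits are wrong.

\begin{proposition}\label{prop:short}
If $X^\infty>0$, there are positive constants $k,L,c,\Gamma_1$ with the following property. For all large $m$ and all integers $1\le K\le2^{cm}$, there is a classical code of length $km$, with at least $2^{m/6}$ messages and a uniform key with $K$ values. All its code states have cost at most $\Gamma_1$. Its error is at most $L/K$ for every message and every jammer state.
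\end{proposition}

\begin{proof}
Take a $\frac1{256}$-good bit code of length $k$ with $q$ keys. We shall choose words $w^1,\ldots,w^K\in[q]^m$. Under key $\nu$, Alice sends bit $i$ of the outer code word using the bit code with key $w^\nu_i$.

For $u\in[q]^m$ and $T\subset[m]$, say that $(u,T)$ \emph{flags} $\nu$ if
\[
 |\{i\in T:u_i=w^\nu_i\}|\ge\frac m{16q}.
\]
We want each pair with $|T|\le m/32$ to flag only boundedly many keys. This is a list recovery property, cf.~\cite{GI}. Draw the words independently and uniformly. By the Chernoff bound, such a pair flags a given key with probability at most $e^{-m/(96q)}$. If $K\le e^{m/(192q)}$, the probability that some such pair flags $p$ keys is at most
\[
 (2q)^mK^pe^{-pm/(96q)}\le(2q)^me^{-pm/(192q)}.
\]
This is less than $1$ for a fixed integer $p>192q\ln(2q)$. Fix words for which it does not happen.

Now fix an outer code word $x$ and a state $\zeta$. Under key $\nu$, the set of wrong bits is distributed as the outcome of measuring $\{E_{w^\nu_i,x_i},\one-E_{w^\nu_i,x_i}\}$ on each block $i$ of $\zeta$.

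Compare this with an auxiliary experiment that does not involve $\nu$. Draw $u\in[q]^m$ uniformly, measure $\{E_{u_i,x_i},\one-E_{u_i,x_i}\}$ on block $i$, and let $T$ be the set of blocks with the first outcome. On the blocks with $u_i=w^\nu_i$ the two measurements coincide. So $|\{i\in T:u_i=w^\nu_i\}|$ has the law of the number of wrong bits under key $\nu$, after each has been retained independently with probability $1/q$. Out of $m/8$ or more wrong bits, at least $m/(16q)$ are retained with probability at least $\frac12$, when $m$ is large. Therefore
\begin{align*}
 \sum_{\nu=1}^K\Pr\{\text{error under key }\nu\}&\le2\sum_{\nu=1}^K\Pr\{(u,T)\text{ flags }\nu\}\\
 &\le2p+2K\Pr\{|T|>m/32\}.
\end{align*}
As in (\ref{eq:moment}), $\EE\,e^{|T|}\le e^{m/128}$. The last probability is thus at most $e^{-3m/128}\le1/K$, and we may take $L=2p+2$.
\end{proof}

This code has a low rate, but it can carry the key of a better one. That is Ahlswede's prefix construction \cite{Ahl}.

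\begin{theorem}\label{thm:key}
Consider any QAVC on separable Hilbert spaces, $X\in\{C,Q\}$ and $0<r<X^\infty$. There are $L,c>0$ such that, for all large $\ell$ and all integers $1\le K\le2^{c\ell}$, some code of length $\ell$, rate at least $r$ and cost at most $\Gamma$, with a uniform key of $K$ values, has error at most $L/K$.

If also $r>X_\dt$, there is $c'>0$ such that, for all large $\ell$ and all $K$, every code with these parameters has error at least $c'/K$.
\end{theorem}

\begin{proof}
Choose $r'\in(r,X^\infty)$, with $\Gamma'$ from Proposition~\ref{prop:exp}. Take $k$ and $\Gamma_1$ from Proposition~\ref{prop:short}. Choose $\beta>0$ with $(1-\beta)r'\ge r$ and $\Gamma'+\beta\Gamma_1\le\Gamma$. Put $m=\lfloor\beta\ell/k\rfloor$ and $\kappa=\beta/(7k)$.

On the last $\ell-km$ letters Alice uses the code of Proposition~\ref{prop:exp}, at rate $r'$. She draws its key $\lambda$ privately. For large $\ell$ it has at most $2^{m/6}$ values, so she can send it on the first $km$ letters by Proposition~\ref{prop:short}. Bob decodes the prefix, and then uses the decoder belonging to his estimate of $\lambda$.

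The rate and cost are as required. The total error is at most the probability of a wrong estimate, plus the mean error of the correct decoder against the marginal of $\zeta$ on the last letters. The first term is at most $L/K$, and the second is exponentially small in $\ell$. Adjusting $L$ and $c$ gives the first claim.

If $r>X_\dt$, then by definition all long deterministic codes of rate at least $r$ and cost at most $\Gamma$ have error at least some $c'>0$. In a random code of cost at most $\Gamma$, at least one key value gives such a code. Jamie attacks that value, which occurs with probability $1/K$.
\end{proof}

So for $X_\dt<r<X^\infty$, reaching error $\epsilon$ takes $\log(1/\epsilon)+O(1)$ uniform shared bits, down to exponentially small $\epsilon$. The $O(1)$ term depends on the channel, the constraint and the rate, but not on $\ell$ or $\epsilon$. Below $X^\infty$, any key size that tends to infinity, however slowly, gives vanishing error.

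\begin{theorem}\label{thm:main}
Let $\cN$ be any QAVC with separable $A$, $B$ and $J$, an unconstrained jammer, and a sender constraint $(H,\Gamma)$ as in Section~I. Then
\[
 C_\rand=C_\comp=C^\infty,\qquad Q_\rand=Q_\comp=Q^\infty.
\]
If $C_\dt>0$, then $C_\dt=C^\infty$ and $Q_\dt=Q^\infty$. Otherwise $C_\dt=Q_\dt=0$.
\end{theorem}

\begin{proof}
In view of (\ref{eq:converse}), Corollary~\ref{cor:rand} and $Q_\dt\le C_\dt$, it remains to construct deterministic codes when $X^\infty>0$. We repeat the proof of Theorem~\ref{thm:key} with a prefix that needs no key.

If $C_\dt>0$, there is a $\frac1{256}$-good bit code with $q=1$. Concatenate it with the binary outer code. As in (\ref{eq:moment}), every message then has error at most $e^{m/128-m/8}$ against every $\zeta$, and the code states have bounded cost. With this prefix we obtain $X_\dt\ge X^\infty$.

For the compound channel, take a $\frac1{512}$-good bit code. Send the bit $q$ times, once with each key, and decode by majority. Against an i.i.d.\ attack the mean fraction of wrong votes is at most $\frac1{512}$. By Markov's inequality this deterministic code has error at most $\frac1{256}$ for each bit. Its errors in different uses are independent, so the same outer code gives a prefix with the same error bound. Hence $X_\comp\ge X^\infty$.
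\end{proof}

\section{Discussion and Outlook}

The capacity formulas and the dichotomy of \cite{BDNW} thus need none of their three dimension assumptions. The proof relies instead on convexity: Jamie can mix his strategies.

Without convexity, the compound formula fails for infinite outputs even classically, cf.~\cite{Kes}. For an $n$-element set $T\subset[2n]$, let the output be uniform on $T$ or on its complement, according to the input bit. Each of these channels carries one bit. Yet for random $T$ and $n\gg\ell^2$, a block of $\ell$ outputs is nearly independent of the input, so the whole family has compound capacity zero.

One might still hope to reduce Theorem~\ref{thm:main} to a finite-dimensional receiver, by letting Bob compress each output with a well chosen channel. This fails even for a classical jammer.

\begin{proposition}\label{prop:gap}
There are a QAVC $\cN$ with $|A|<\infty$ and $H=0$, and a constant $\eta_0>0$, such that
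\[
 C_\rand(\cK\circ\cN)\le C_\rand(\cN)-\eta_0
\]
for every cptp map $\cK$ from $B$ to a finite-dimensional system.
\end{proposition}

\begin{proof}
Quantum expanders \cite{Has} provide, for infinitely many $d$, a fixed number of unitaries $U_j$ on $\CC^d$ with
\begin{equation}\label{eq:expander}
 \sum_j\|[U_j,Y]\|_2^2\ge\gamma\|Y\|_2^2\quad\text{whenever }\tr Y=0,
\end{equation}
where $\gamma>0$ does not depend on $d$. Include $\one$ among the $U_j$. On $\CC^2\ox\CC^d$ consider the traceless reflections
\[
 (\ketbra00-\ketbra11)\ox\one,\qquad\ketbra01\ox U_j+\ketbra10\ox U_j^\dagger.
\]
They satisfy (\ref{eq:expander}) with another constant $\gamma'>0$. Indeed, the two that act only on $\CC^2$ control the distance from $Y$ to its projection $\one\ox Y_0$, and the others then control $Y_0$. List each reflection twice, as $S_1,\ldots,S_g$.

The channel measures both inputs. Alice's letter is $x=(j,\pm)$ and Jamie's is $(d,j_0)$. Bob receives $(d,j_0)$, together with $\rho_x=(\one\pm S_j)/(2d)$ if $j\ne j_0$, and $\rho_x=\theta:=\one/(2d)$ if $j=j_0$. The uniform input has Holevo information $1-1/g$ for every $\sigma$. So $C_\rand(\cN)\ge1-1/g$ by Theorem~\ref{thm:main}.

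Suppose that $\cK$ has output dimension $d_0$, and that $C_\rand(\cK\circ\cN)>1-1/g-\eta$ for a small $\eta>0$. For classical inputs, (\ref{eq:formula}) reduces to $k=1$, by subadditivity and concavity of the Holevo information. So some distribution $p$ satisfies, for all $(d,j_0)$,
\[
 \sum_xp_xD(\cK\rho_x\|\cK\theta)>1-1/g-\eta,
\]
since the left side bounds the Holevo information from above. Here $\cK$ is restricted to the summand of $B$ labelled $(d,j_0)$. The divergences vanish for $j=j_0$, and otherwise are at most $D(\rho_x\|\theta)=1$. Hence every $j$ has probability $1/g+O(\eta)$. Fix $j_0$. For each $j\ne j_0$, one sign then has divergence $1-O(\eta)$. All implied constants depend only on $g$.

By \cite{JRSWW} there is a channel $\cR$, depending only on $\theta$ and $\cK$, such that $\cT=\cR\circ\cK$ obeys
\[
 -2\log\|\sqrt\rho\sqrt{\cT\rho}\|_1\le D(\rho\|\theta)-D(\cK\rho\|\cK\theta)
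\]
for all $\rho$. Thus $\cT\theta=\theta$ and $\|\cT(S_j)-S_j\|_1=O(d\sqrt\eta)$. This includes $j=j_0$, because each reflection is listed twice. Choose Kraus operators $Y_h$ of $\cT$ of rank at most $d_0$. Then
\[
 \sum_h\|[S_j,Y_h]\|_2^2=4d-2\tr S_j\cT(S_j)=O(d\sqrt\eta).
\]
Since $|\tr Y_h|^2\le d_0\|Y_h\|_2^2$, the traceless parts of the $Y_h$ have total squared norm at least $2d-d_0$. So $\gamma'(2d-d_0)\le O(d\sqrt\eta)$. Letting $d\to\infty$ bounds $\eta$ below by a positive constant independent of $\cK$.
\end{proof}

Several questions remain. Our proof uses compactness, and gives no explicit bound on the block length or on the constants in Theorem~\ref{thm:key}. A bound on the tensor rank in Proposition~\ref{prop:finite} would be a first step towards one. We also avoid, rather than answer, the question in \cite{BDNW} on simulating Jamie within a finite-dimensional subspace of $J$. Finally, we have not treated energy constraints on the jammer, as in \cite{SN}. Such a jammer can concentrate his energy on a prefix, so the argument for the dichotomy does not carry over. It would be interesting to know under which conditions the random coding theorem does.

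\begin{thebibliography}{99}

\bibitem{BDNW} H. Boche, C. Deppe, J. N\"otzel and A. Winter, ``Fully quantum arbitrarily varying channels: random coding capacity and capacity dichotomy,'' \emph{Proc. ISIT}, 2018; arXiv:1801.04572.

\bibitem{KMWY} S. Karumanchi, S. Mancini, A. Winter and D. Yang, ``Quantum channel capacities with passive environment assistance,'' \emph{IEEE Trans. Inf. Theory} 62, 2016.

\bibitem{Ahl} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete} 44, 1978.

\bibitem{ABBN} R. Ahlswede, I. Bjelakovi\'c, H. Boche and J. N\"otzel, ``Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels,'' \emph{Commun. Math. Phys.} 317, 2013.

\bibitem{CYB} M. X. Cao, Y. Yao and M. Berta, ``Channel coding against quantum jammers via minimax,'' arXiv:2505.11362.

\bibitem{SN} F. Seitz and J. N\"otzel, ``Achieving the thermal-loss capacity of jammed bosonic channels with logarithmic shared randomness,'' arXiv:2612.39397.

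\bibitem{Csi} I. Csisz\'ar, ``Arbitrarily varying channels with general alphabets and states,'' \emph{IEEE Trans. Inf. Theory} 38, 1992.

\bibitem{BB} I. Bjelakovi\'c and H. Boche, ``Classical capacities of compound and averaged quantum channels,'' \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{BBN} I. Bjelakovi\'c, H. Boche and J. N\"otzel, ``Entanglement transmission and generation under channel uncertainty: universal quantum channel coding,'' \emph{Commun. Math. Phys.} 292, 2009.

\bibitem{Win} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.} 347, 2016.

\bibitem{Hay} M. Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A} 76, 062301, 2007.

\bibitem{NS} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.} 37, 2009.

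\bibitem{DBWR} F. Dupuis, M. Berta, J. Wullschleger and R. Renner, ``One-shot decoupling,'' \emph{Commun. Math. Phys.} 328, 2014.

\bibitem{TCR} M. Tomamichel, R. Colbeck and R. Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{Tom} J. Tomiyama, ``On the tensor products of von Neumann algebras,'' \emph{Pacific J. Math.} 30, 1969.

\bibitem{Tak} M. Takesaki, \emph{Theory of Operator Algebras I}, Springer, 1979.

\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.} 8, 1958.

\bibitem{DF} P. Diaconis and D. Freedman, ``Finite exchangeable sequences,'' \emph{Ann. Probab.} 8, 1980.

\bibitem{RW} G. A. Raggio and R. F. Werner, ``Quantum statistical mechanics of general mean field systems,'' \emph{Helv. Phys. Acta} 62, 1989.

\bibitem{Sto} E. St{\o}rmer, ``Symmetric states of infinite tensor products of C*-algebras,'' \emph{J. Funct. Anal.} 3, 1969.

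\bibitem{YBD} L. Ye, B. Bergh and N. Datta, ``Robust classical and quantum communication over almost-iid channels,'' arXiv:2610.00442.

\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane, ``Quantum error correction and orthogonal geometry,'' \emph{Phys. Rev. Lett.} 78, 1997.

\bibitem{BN} H. Boche and J. N\"otzel, ``Positivity, discontinuity, finite resources and nonzero error for arbitrarily varying quantum channels,'' \emph{J. Math. Phys.} 55, 2014; arXiv:1401.5360.

\bibitem{GI} V. Guruswami and P. Indyk, ``Expander-based constructions of efficiently decodable codes,'' \emph{Proc. FOCS}, 2001.

\bibitem{Kes} H. Kesten, ``Some remarks on the capacity of compound channels in the semicontinuous case,'' \emph{Inform. Control} 4, 1961.

\bibitem{Has} M. B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Phys. Rev. A} 76, 032315, 2007.

\bibitem{JRSWW} M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, ``Universal recovery maps and approximate sufficiency of quantum relative entropy,'' \emph{Ann. Henri Poincar\'e} 19, 2018.

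\end{thebibliography}

\end{document}
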